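# Strong uniform consistency of recursive kernel density estimators fed with their own samples

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $f$ be an unknown probability density function (p.d.f.) on $\mathbb R^p$, to be estimated from a stream of observations $X_1,X_2,\dots$. Given a p.d.f. $K$, put $K_n(x)=h_n^{-p}K(x/h_n)$. ISOGAI [11] studied the recursive estimators

$$f_0=K,\qquad f_n(x)=f_{n-1}(x)+a_n\{K_n(x-X_n)-f_{n-1}(x)\},\tag{1.1}$$

where the gains $a_n$ and the bandwidths $h_n$ are nonrandom and

$$0<a_n\le 1,\quad a_n\to0,\quad \sum a_n=\infty,\qquad h_n>0,\quad h_n\to0.\tag{1.2}$$

The choice $a_n=1/n$ gives the estimator of YAMATO [17], whose strong uniform consistency was proved by DAVIES [3]. ISOGAI extended this to general gains for independent observations from $f$. Related results are in DEHEUVELS [5] and MOKKADEM, PELLETIER and SLAOUI [14].

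ISOGAI also pointed out that every $f_n$ is a p.d.f. It can therefore be sampled, and its samples can return to the stream. In this paper we suppose that, given the past, $X_n$ has the p.d.f.

$$g_n=\varepsilon_nf+(1-\varepsilon_n)f_{n-1},\tag{1.3}$$

where $\varepsilon_n\in[0,1]$ is nonrandom. Thus $X_n$ is genuine with probability $\varepsilon_n$ and is otherwise drawn from the current estimate. The estimator is not told which case occurred. *How fast may $\varepsilon_n$ decrease if some choice of gains and bandwidths is to keep (1.1) strongly uniformly consistent?* General gains are essential here, since $a_n=1/n$ fails for every $\varepsilon_n=n^{-\delta}$ with $\delta>0$.

The answer is a series test. Suppose that the Fourier transform of $K$ departs from 1 like $\|t\|^\alpha$ near the origin and satisfies an integrability condition; these are (K1) and (K2) below. The Gaussian kernel has $\alpha=2$, and the Cauchy kernel has $\alpha=1$. For non-increasing $\{\varepsilon_n\}$, consider

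$$\sum\varepsilon_n^2\quad(p<\alpha),\qquad \sum\frac{\varepsilon_n^2}{(\log n)^2}\quad(p=\alpha),\qquad \sum\frac{\varepsilon_n^{1+p/\alpha}}{\log n}\quad(p>\alpha).\tag{1.4}$$

If the series diverges, one choice of $\{a_n\}$ and $\{h_n\}$ gives $\sup|f_n-f|\to0$ with probability one (w.p.1) for every uniformly continuous $f$. If it converges, uniform convergence has probability zero for every $f$ and every choice satisfying (1.2), however irregular. For example, with the Gaussian kernel, $\varepsilon_n=n^{-1/2}$ is enough on the line but not in the plane.

Estimators trained on their own output have been studied under the name of model collapse. FU et al. [7] gave upper bounds in total variation for kernel estimators refitted in each generation. WANG, NIU and LI [16] obtained rates for a fixed proportion of genuine data. KANABAR and GASTPAR [12] gave minimax bounds for discrete distributions. The closest result in form is that of TURGEMAN and TIRER [15], who found a series criterion for Gaussian estimation with a vanishing genuine proportion. When $\varepsilon_n=0$ and $a_n=1/n$, weak convergence to a random limit was shown by BATTISTON and CAPPELLO [1] and HILBERT [9]. CHRISTENSEN et al. [2] proved uniform convergence to a random limit for a kernel process of this kind. To our knowledge, the conditions for uniform convergence to $f$ under (1.3) have not been determined.

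The three cases of (1.4) reflect the recurrence or transience of the random walk with step density $K$. This mechanism is familiar from spatial branching models (FELSENSTEIN [6], DAWSON and HOCHBERG [4]). Our Fourier majorization comes from [3] and [11]. Our lower bound adapts the second moment method for mixtures of alternatives (see [10]).

Section 2 contains auxiliary results, and Section 3 proves the negative half of the test. Section 4 proves the positive half, gives an exact criterion for a class of regular sequences, and treats the sample mode.

## 2. Preliminaries and auxiliary results

For a function or measure $u$, write $\hat u(t)=\int e^{it\cdot x}u(dx)$. Put $k=\hat K$, $\varphi=\hat f$ and $k^*(t)=\sup_{s\ge1}|k(st)|$. The letters $c,C$ denote positive constants that may change from line to line.

Throughout, (1.1)–(1.3) hold and $K$ is a continuous p.d.f. satisfying the following conditions.

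**(K1)** For some $\alpha\in(0,2]$, $\ c\|t\|^\alpha\le1-|k(t)|\le|1-k(t)|\le C\|t\|^\alpha$ whenever $\|t\|\le1$.

**(K2)** For some $\gamma\in(0,1]$, $\ \int(1+\|t\|^\gamma)k^*(t)\,dt<\infty$.

Then $K$ vanishes at infinity. Since $|k(t)|<1$ for $t\ne0$ and $k$ vanishes at infinity, we have for all $t$

$$1-|k(t)|\ge c\min(1,\|t\|^\alpha),\qquad |1-k(t)|\le C\|t\|^\alpha.\tag{2.1}$$

Put $L_n=\log(en)$, $d=\max(p,\alpha)$, $q=1+d/\alpha$ and $\beta=\alpha/(4d)$. Let $\ell=0$, $2$ or $1$ according as $p<\alpha$, $p=\alpha$ or $p>\alpha$. The series (1.4) converges or diverges with $\sum\varepsilon_n^qL_n^{-\ell}$.

The following conditions are assumed only where stated.

**(H1)** $h_1\ge h_2\ge\cdots$.

**(H2)** $a_m\asymp a_n$ and $h_m\asymp h_n$, uniformly for $n\le m\le2n$.

**(H3)** $\sum a_nh_n^\alpha<\infty$.

**(H4)** $a_nL_n^\ell h_n^{-d}\to0$.

**(H5)** $a_nh_n^\alpha\ge c\,n^{-1}L_n^{-1-\beta}$ and $h_n\le Cn^{-c}$.

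Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$, let $\delta_0$ be the unit mass at the origin, and define

$$Q_n=(1-a_n)\delta_0+a_n(1-\varepsilon_n)K_n,\qquad Q_{mn}=Q_{m+1}*\cdots*Q_n,\qquad G_{mn}=K_m*Q_{mn},$$

$$\pi_{mn}=\prod_{j=m+1}^n(1-a_j\varepsilon_j),\qquad \mu_{Nn}=Q_{Nn}+\sum_{m=N+1}^na_m\varepsilon_mG_{mn},\qquad \zeta_m=K_m(\cdot-X_m)-K_m*g_m,$$

$$A_n=\sum_{m\le n}a_m\varepsilon_m,\qquad T_n=\sum_{m\le n}a_mh_m^\alpha,\qquad r_{mn}=(h_m^\alpha+T_n-T_m)^{1/\alpha}.$$

Here $Q_{nn}=\delta_0$. Both $Q_{mn}$ and $G_{mn}$ have mass $\pi_{mn}$, the measure $\mu_{Nn}$ has mass 1, and $E[\zeta_m|\mathcal F_{m-1}]=0$.

The recursion (1.1) reads $f_n=Q_n*f_{n-1}+a_n\varepsilon_nK_n*f+a_n\zeta_n$. Iterating it gives, for $0\le N\le n$,

$$f_n=\mu_{Nn}*f+Q_{Nn}*(f_N-f)+\sum_{m=N+1}^na_mQ_{mn}*\zeta_m.\tag{2.2}$$

The definitions also give

$$\hat\mu_{Nn}(t)=\hat Q_n(t)\hat\mu_{N,n-1}(t)+a_n\varepsilon_nk(h_nt),\tag{2.3}$$

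$$|\hat Q_n(t)|\le\min\{1-a_n\varepsilon_n,\ 1-a_n(1-|k(h_nt)|)\}.\tag{2.4}$$

**LEMMA 2.1.** *The following hold with constants depending only on $K$.*

(i) *$\mu_{Nn}\{\|x\|>s\}\le Cs^{-\alpha}\sum_{m=N+1}^na_mh_m^\alpha\pi_{mn}$ for all $s>0$.*

(ii) *There is $\sigma>0$ such that $\int_{\|x\|\le\sigma r_{mn}}G_{mn}\ge\pi_{mn}/2$ for $1\le m\le n$.*

(iii) *Under* (H1), *for $\xi\in\{0,\gamma\}$ and $1\le m\le n$,*
$$\int\|t\|^\xi k^*(h_mt)|\hat Q_{mn}(t)|\,dt\le C\pi_{mn}^{1/2}r_{mn}^{-p-\xi}.$$
*In particular, $\|G_{mn}\|_\infty\le C\pi_{mn}^{1/2}r_{mn}^{-p}$ and $\int G_{mn}^2\le C\pi_{mn}r_{mn}^{-p}$.*

PROOF. Let $\mu$ be a probability measure with $|1-\hat\mu(t)|\le B\|t\|^\alpha$. The truncation inequality (see LOÈVE [13]), applied to each coordinate, gives $\mu\{\|x\|>s\}\le CBs^{-\alpha}$.

By (2.3), $1-\hat\mu_{Nn}=\hat Q_n(1-\hat\mu_{N,n-1})+a_n(1-k(h_nt))$. Hence (i) follows from (2.1) and (2.4).

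If $\pi_{mn}>0$, then $\hat G_{mn}/\pi_{mn}$ is the product of $k(h_mt)$ and the characteristic functions $1-a_j'(1-k(h_jt))$, $m<j\le n$, where $a_j'=a_j(1-\varepsilon_j)/(1-a_j\varepsilon_j)\le a_j$. It therefore differs from 1 by at most $Cr_{mn}^\alpha\|t\|^\alpha$, which gives (ii).

For (iii), take the geometric mean of the two bounds in (2.4). For $j>m$, (H1) gives
$$\min(1,\|h_jt\|^\alpha)\ge(h_j/h_m)^\alpha\min(1,\|h_mt\|^\alpha).$$
With $s=(T_n-T_m)/h_m^\alpha$, the integral is therefore at most
$$\pi_{mn}^{1/2}h_m^{-p-\xi}\int\|t\|^\xi k^*(t)e^{-cs\min(1,\|t\|^\alpha)}dt\le C\pi_{mn}^{1/2}h_m^{-p-\xi}(1+s)^{-(p+\xi)/\alpha}.$$
The last two assertions follow by Fourier inversion and $\int G_{mn}=\pi_{mn}$. This completes the proof.

In the next two lemmas $f$ is uniformly continuous, and hence bounded. We do not know in advance that the $g_m$ are uniformly bounded, so we normalize the noise. Put $\Lambda_m=\max(1,\|g_1\|_\infty,\dots,\|g_m\|_\infty)$, which is $\mathcal F_{m-1}$-measurable, and let

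$$Z_{N,n}=\sum_{m=N+1}^na_m\Lambda_m^{-1/2}Q_{mn}*\zeta_m,\qquad Z_n=Z_{0,n}.$$

**LEMMA 2.2.** *Assume* (H1). *Let $0\le N<N'\le n$ and $W=Q_{N'n}*Z_{N,N'}$. In what follows, $m$ runs over $N<m\le N'$.*

(i) *$E\|W\|_\infty\le C(\sum a_m^2)^{1/2}r_{N'n}^{-p}$.*

(ii) *Let $v\ge\sum a_m^2\pi_{mn}r_{mn}^{-p}$, $\ b\ge\max a_m\pi_{mn}^{1/2}r_{mn}^{-p}$ and $R\ge\max(2,\,1/r_{N'n},\,\sum a_m^2)$. Then*
$$P\big\{\|W\|_\infty>C\big(\sqrt{v\log R}+b\log R+R^{-1}\big)\big\}\le2/R.$$

*The constants depend only on $K$.*

PROOF. We have $\hat\zeta_m(t)=k(h_mt)(e^{it\cdot X_m}-\hat g_m(t))$. Orthogonality of martingale differences and (H1) give
$$E|\hat W(t)|^2\le\Big(\sum a_m^2\Big)k^*(h_{N'}t)^2|\hat Q_{N'n}(t)|^2.$$
Fourier inversion and Lemma 2.1 (iii) with $\xi=0$ give (i).

With $\xi=\gamma$, they show that the $\gamma$-Hölder constant of $W$ has mean at most $CR^{p+2}$. Hence, outside an event of probability $1/R$, the oscillation of $W$ on every cube of side $s=R^{-(p+4)/\gamma}$ is at most $C/R$.

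Write $W=\sum d_m$, where
$$d_m(x)=a_m\Lambda_m^{-1/2}\{G_{mn}(x-X_m)-G_{mn}*g_m(x)\}.$$
Then $|d_m|\le C_1b$. The conditional variance of $d_m(x)$ is at most $a_m^2\Lambda_m^{-1}G_{mn}^2*g_m(x)$. Both its supremum and its integral over $x$ are therefore at most $v_m=a_m^2\int G_{mn}^2$, and $\sum v_m\le C_1v$.

Let $0<\lambda\le1/(C_1b)$ and
$$Y_m=1+\int\Big\{\cosh\Big(\lambda\sum_{N<j\le m}d_j(x)\Big)-1\Big\}dx.$$
The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $E[Y_m|\mathcal F_{m-1}]\le(1+\lambda^2v_m)Y_{m-1}$. Thus $Y_{N'}\le R\exp(C_1\lambda^2v)$ outside an event of probability $1/R$.

By Jensen's inequality, the average $\bar W$ of $W$ over any cube of side $s$ satisfies $\cosh(\lambda\bar W)\le s^{-p}Y_{N'}$. Outside the last event we thus have $|\bar W|\le C(\lambda v+\lambda^{-1}\log R)$ for all such cubes. Taking $\lambda=\min\{\sqrt{(\log R)/v},\,1/(C_1b)\}$ completes the proof.

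**LEMMA 2.3.** *Suppose that $A_n\to\infty$, that $\sum_{m\le n}a_mh_m^\alpha\pi_{mn}\to0$, and that $\|Z_n\|_\infty\to0$ w.p.1. Then $\|f_n-f\|_\infty\to0$ w.p.1.*

PROOF. Since $\pi_{Nn}\to0$ for each $N$, (2.2) and Lemma 2.1 (i) give $\|Ef_n-f\|_\infty\to0$.

Put $D_n=f_n-Ef_n$. Then
$$D_n-Q_{Nn}*D_N=\sum_{m=N+1}^n\Lambda_m^{1/2}\,(Q_{mn}*Z_m-Q_{m-1,n}*Z_{m-1}).$$
As $\Lambda_m$ is non-decreasing, summation by parts yields
$$\|D_n\|_\infty\le\pi_{Nn}\|D_N\|_\infty+2\Lambda_n^{1/2}\sup_{m\ge N}\|Z_m\|_\infty.\tag{2.5}$$
Taking $N=0$, we get $\Lambda_{n+1}\le C+2\Lambda_n^{1/2}\sup_m\|Z_m\|_\infty$. Hence $\{\Lambda_n\}$ is bounded w.p.1. Letting $n\to\infty$ and then $N\to\infty$ in (2.5) completes the proof.

## 3. Necessary conditions for uniform consistency

In this section none of (H1)–(H5) is assumed. Put $\Omega_0=\{\|f_n-f\|_\infty\to0\}$, and suppose that $P(\Omega_0)>0$. Each $f_n$ is continuous and vanishes at infinity, so $f$ is then bounded and uniformly continuous.

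On $\Omega_0$ we also have $\int|f_n-f|\to0$, by Scheffé's theorem. For fixed $\eta>0$, the events
$$\Omega_N=\Omega_0\cap\Big\{\|f_n-f\|_\infty\le\eta\ \text{ and }\int|f_n-f|\le\eta\ \text{ for all }n\ge N\Big\}$$
therefore increase to $\Omega_0$. By Lévy's zero-one law, $P(\Omega_N|\mathcal F_N)\to1_{\Omega_0}$ in mean. Thus, for every sufficiently large $N$, we can fix values of $X_1,\dots,X_N$ for which the conditional law $P^*$ satisfies
$$P^*(\Omega_N)\ge1-\eta.\tag{3.1}$$
We write $E^*$ for expectation under $P^*$.

**LEMMA 3.1.** *If $P(\Omega_0)>0$, then*
$$a_nh_n^{-p}\to0,\qquad A_n\to\infty,\qquad T_n=o(A_n),\qquad \sum_{m\le n}a_m^2=O(A_n).$$

PROOF. On $\Omega_0$, $a_nK_n(\cdot-X_n)=f_n-(1-a_n)f_{n-1}$ tends to zero uniformly. This gives the first assertion.

Fix $t\ne0$ with $\varphi(t)\ne0$, and evaluate all Fourier transforms at $t$. Note that $|\varphi|<1$. For $\eta$ small and $N$ large, (3.1) gives
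$$\limsup_nE^*|\hat f_n-\varphi|\le2\eta,\qquad E^*|\hat\zeta_m|^2=|k(h_mt)|^2(1-E^*|\hat g_m|^2)\ge c_1\quad(m>N),\tag{3.2}$$
where $c_1>0$ does not depend on $\eta$ or $N$. We shall also use
$$|1-\hat Q_n|\le a_n\varepsilon_n+Ca_nh_n^\alpha.\tag{3.3}$$

Suppose first that $A_\infty<\infty$ and $T_\infty=\infty$. Then $\hat Q_{Nn}\to0$ by (2.4), and (2.2) gives $\limsup_n|E^*\hat f_n|\le A_\infty-A_N$. This contradicts (3.2) when $\eta$ is small and $N$ is large.

Suppose next that $A_\infty$ and $T_\infty$ are both finite. For large $N$, (3.3) gives $|\hat Q_{mn}|\ge1/2$ whenever $n\ge m\ge N$. By (2.2), under $P^*$ the variable $D=\hat f_n-\varphi$ is a constant $y$ plus a sum of martingale differences bounded by $2a_m$. By (3.2) and Burkholder's inequality (see [8]),
$$E^*|D|^2\ge|y|^2+\frac{c_1}4\sum_{m=N+1}^na_m^2,\qquad E^*|D|^4\le C\Big(|y|^2+\sum_{m=N+1}^na_m^2\Big)^2.$$
The Paley–Zygmund inequality now gives $P^*\{|D|^2\ge c_1a_{N+1}^2/8\}\ge c$ for all $n>N$, with $c$ independent of $\eta$. This contradicts (3.1) when $\eta<c$. Hence $A_n\to\infty$.

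It follows that $\hat Q_{Nn}\to0$ and that $\hat\mu_{Nn}-\hat\mu_{0n}=\hat Q_{Nn}(1-\hat\mu_{0N})\to0$. By (2.2) and (3.2), $\limsup|\hat\mu_{0n}-1|\,|\varphi|\le2\eta$. Since $\eta$ is arbitrary, $y_n=1-|\hat\mu_{0n}|$ tends to zero. From (2.3),
$$y_n\ge(1-a_n\varepsilon_n)y_{n-1}+a_n(1-|k(h_nt)|)(1-y_{n-1}).$$
Thus $c\,a_nh_n^\alpha\le y_n-y_{n-1}+a_n\varepsilon_ny_{n-1}$ for large $n$. Summation gives $T_n=o(A_n)$.

Finally, $s_n=E^*|\hat f_n-E^*\hat f_n|^2$ satisfies $s_n\le1$ and $s_n\ge|\hat Q_n|^2s_{n-1}+c_1a_n^2$ for $n>N$. By (3.3), $\sum_{m\le n}a_m^2=O(1+A_n+T_n)=O(A_n)$. This completes the proof.

The next lemma is the source of the logarithms in (1.4). Put
$$\mathcal M_n(\rho)=\{1\le m\le n:\ \pi_{mn}\ge1/2,\ r_{mn}\le\rho\},\qquad V_n(\rho)=\sum_{m\in\mathcal M_n(\rho)}a_m^2r_{mn}^{-p}.$$

**LEMMA 3.2.** *If $P(\Omega_0)>0$, then $\log(1/\rho)\sup_nV_n(\rho)\to0$ as $\rho\to0$.*

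PROOF. Assuming that $V_n(\rho)$ is large, we shall perturb the observations near a point $z$ strongly enough to produce an error at $z$. The average of these perturbed laws over $z$ will nevertheless be close to $P^*$.

Choose a cube $\Delta$ on which $f\ge2c_0>0$. Let $0<\eta<\min(c_0,1/4)$, fix $N$ and $P^*$ as in (3.1), and put
$$\tau=\inf\{m\ge N:\|f_m-f\|_\infty>\eta\}.$$
For $N<m\le\tau$ we have $g_m\ge c_0$ on $\Delta$. Since $a_m\to0$ and $a_mh_m^{-p}\to0$, we may take $N$ so large that $\|f_m-f\|_\infty\le2\eta$ for $N\le m\le\tau$.

Write $\mathcal M=\mathcal M_n(\rho)$ and $V=V_n(\rho)$. Suppose that
$$V\log(1/\rho)\ge C_*\eta^2,\tag{3.4}$$
where $C_*$ will be chosen independently of $\eta$. It suffices to obtain a contradiction for all $\rho$ below a threshold that does not depend on $n$.

*A bounded statistic.* Let $m_0=\min\mathcal M-1$. Since $r_{mn}\ge h_m$, we have $m_0\ge N$ for small $\rho$. Also $T_n-T_{m_0}\le r_{m_0+1,n}^\alpha\le\rho^\alpha$. By Lemma 2.1 (i), $\|\mu_{mn}*f-f\|_\infty\le\eta$ for $m_0\le m\le n$ when $\rho$ is small.

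Put $M_m=\mu_{mn}*f+Q_{mn}*(f_m-f)$. By (2.2), $M_m-M_{m-1}=a_mQ_{mn}*\zeta_m$. Moreover, $\|M_m-f\|_\infty\le3\eta$ for $m_0\le m\le\min(\tau,n)$. Therefore
$$Y_z=\sum_{m=m_0+1}^n1_{\{m\le\tau\}}\,a_m(Q_{mn}*\zeta_m)(z)\quad\text{satisfies}\quad|Y_z|\le6\eta\tag{3.5}$$
for every $z$ and every value of the observations $X_{N+1},\dots,X_n$.

*The perturbed laws.* Let $u_s$ be the uniform density on the ball of radius $s$ about the origin. By Lemma 2.1 (ii), for small $\rho$ and $m\in\mathcal M$,
$$\int G_{mn}\,(u_{\sigma r_{mn}}-u_{\sqrt\rho})\ge c_2r_{mn}^{-p},$$
where $c_2>0$ depends only on $K$. Put $\lambda=12\eta/(c_2V)$. Let $w_m=\lambda a_m(u_{\sigma r_{mn}}-u_{\sqrt\rho})$ for $m\in\mathcal M$, and $w_m=0$ otherwise.

The function $w_m$ is even and has integral zero. For $m\in\mathcal M$ we have $a_m\le Ch_m^p\le C\rho^p$. By (3.4), the negative part of $w_m$ is then at most $C\eta^{-1}\rho^{p/2}\log(1/\rho)$, which is less than $c_0$ for small $\rho$.

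Choose $J\ge c\rho^{-p/2}$ disjoint balls of radius $\sqrt\rho$ in $\Delta$. For each of their centers $z$, let $P_z$ be the law under which $X_m$, for $N<m\le n$, has the conditional p.d.f.
$$g_m+1_{\{m\le\tau\}}w_m(\cdot-z).$$
Taking expectations in (3.5), we obtain
$$6\eta\ge E_zY_z=\sum_{m\in\mathcal M}P_z(m\le\tau)\,a_m\int G_{mn}w_m\ge c_2\lambda V\,P_z(\tau\ge n).$$
Hence
$$P_z(\tau\ge n)\le1/2\quad\text{for every center }z.\tag{3.6}$$

*The mixture.* The likelihood ratio of $P_z$ with respect to $P^*$ is
$$\mathcal L_z=\prod_{m\in\mathcal M}\big\{1+1_{\{m\le\tau\}}w_m(X_m-z)/g_m(X_m)\big\}.$$
Since the balls are disjoint, successive conditioning gives $E^*[\mathcal L_z\mathcal L_{z'}]=1$ for $z\ne z'$. It also gives
$$E^*\mathcal L_z^2\le\exp\Big(c_0^{-1}\sum_m\int w_m^2\Big)\le\exp(C\lambda^2V)\le\exp(C_2\eta^2/V),$$
where $C_2$ depends only on $K$ and $c_0$.

Take $C_*=4C_2/p$. Then (3.4) gives $E^*\mathcal L_z^2\le\rho^{-p/4}$, and so
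$$E^*\Big(J^{-1}\sum_z\mathcal L_z-1\Big)^2\le C\rho^{p/4}.$$
By (3.1), it follows that $J^{-1}\sum_zP_z(\tau\ge n)\ge3/4-C\rho^{p/8}$. This contradicts (3.6) for small $\rho$, and the proof is complete.

**THEOREM 3.1.** *Suppose that $\{\varepsilon_n\}$ is non-increasing and $\sum\varepsilon_n^qL_n^{-\ell}<\infty$. Then, for every p.d.f. $f$ and all sequences satisfying* (1.2),
$$\limsup_n\|f_n-f\|_\infty>0\quad\text{w.p.1.}$$

PROOF. Suppose that $P(\Omega_0)>0$, and let $\mathcal D=\{m:h_m^\alpha\le\varepsilon_m\}$. We claim that, as $n\to\infty$ through the powers of 2,
$$\sum_{m\in\mathcal D,\ m\le n}a_m^2\varepsilon_m^{2-q}L_m^\ell=O(A_n).\tag{3.7}$$
Given (3.7), the Schwarz inequality and the convergence of the series yield
$$A_n\le T_n+\sum_{m\in\mathcal D,\ m\le n}a_m\varepsilon_m\le T_n+O(A_n^{1/2}).$$
This contradicts Lemma 3.1. It therefore remains to prove (3.7).

If $p<\alpha$, then $q=2$ and $\ell=0$, so (3.7) is contained in Lemma 3.1.

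Let $p\ge\alpha$. By monotonicity, $n\varepsilon_n^qL_n^{-\ell}$ is bounded. Let $N$ be large and put $\delta=N^{-1/(4q)}$, so that $\varepsilon_m\le\delta^2$ for $m>N$. Put $\mathcal D_N=\mathcal D\cap(N,2N]$ and $S_n=A_n+T_n$.

For $s\ge S_N$, let $n$ be the largest index with $S_n\le s$. If $m\in\mathcal D_N$ and $0\le s-S_m\le\delta$, then
$$m\le n,\qquad \pi_{mn}\ge1-\delta,\qquad r_{mn}^\alpha\le\varepsilon_m+s-S_m\le2\delta.$$
Lemma 3.2 with $\rho=(2\delta)^{1/\alpha}$ therefore gives
$$\sum_{m\in\mathcal D_N}1_{\{0\le s-S_m\le\delta\}}\,a_m^2(\varepsilon_m+s-S_m)^{-p/\alpha}\le C/L_N.$$
Integrating over $S_N\le s\le S_{2N}+\delta$, we get
$$\sum_{m\in\mathcal D_N}a_m^2\int_0^\delta(\varepsilon_m+s)^{-p/\alpha}ds\le C(S_{2N}-S_N+\delta)/L_N.$$
The integral is at least $\log(1/\delta)$ if $p=\alpha$, and at least $c\,\varepsilon_m^{1-p/\alpha}$ if $p>\alpha$. In both cases it is at least $c\,\varepsilon_m^{2-q}L_N^{\ell-1}$. Summing over $N=2^j$ and using $S_n=O(A_n)$, we obtain (3.7). This completes the proof.

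## 4. Strong uniform consistency

We begin with conditions in which $\{\varepsilon_n\}$ enters only through $\sum a_n\varepsilon_n$. No monotonicity of $\{\varepsilon_n\}$ is needed here.

**THEOREM 4.1.** *Assume* (H1)–(H5) *and $\sum a_n\varepsilon_n=\infty$. If $f$ is uniformly continuous, then $\|f_n-f\|_\infty\to0$ w.p.1.*

PROOF. By (H3) and dominated convergence, $\sum_{m\le n}a_mh_m^\alpha\pi_{mn}\to0$. By Lemma 2.3, it suffices to show that $\|Z_n\|_\infty\to0$ w.p.1. Note that (H2) gives
$$r_{mn}^\alpha\asymp h_n^\alpha\{1+(n-m)a_n\}\qquad(n/2<m\le n).\tag{4.1}$$

*Case $p\ge\alpha$.* Put $N_i=2^{2^i}$ and $W_i=Q_{N_iN_{i+1}}*Z_{N_{i-1},N_i}$. For $j\ge1$ and $N_j<n\le N_{j+1}$,
$$Z_n=Q_{N_0n}*Z_{N_0}+\sum_{i=1}^{j-1}Q_{N_{i+1}n}*W_i+Z_{N_{j-1},n}.\tag{4.2}$$

By (H3) and (H4),
$$\sum_{m>N}a_m^2\le Ch_N^{p-\alpha}/L_N.\tag{4.3}$$
By (H5), $T_{N_{i+1}}-T_{N_i}\ge c2^{-i\beta}$. Lemma 2.2 (i) thus gives
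$$E\|W_i\|_\infty\le C2^{-i/2}2^{i\beta p/\alpha}=C2^{-i/4}.$$
Hence $\sum\|W_i\|_\infty<\infty$ w.p.1. Since $\pi_{Nn}\to0$ for each $N$, the first two terms of (4.2) tend to zero uniformly, w.p.1.

For the last term put $N=N_{j-1}$, so that $N\ge n^{1/4}$. By (H4), $b=\max_{N<m\le n}a_mh_m^{-p}=o(1/L_n)$. We claim that also
$$v=\sum_{N<m\le n}a_m^2r_{mn}^{-p}=o(1/L_n).$$

If $p=\alpha$, use $r_{mn}^\alpha\ge T_n-T_{m-1}$, (H4) and (H5) to get
$$v\le o(L_n^{-2})\sum_{m\le n}\frac{T_m-T_{m-1}}{T_n-T_{m-1}}\le o(L_n^{-2})\Big(1+\log\frac{T_\infty}{a_nh_n^\alpha}\Big)=o(1/L_n).$$

If $p>\alpha$, the terms with $m\le n/2$ have $r_{mn}^\alpha\ge cL_n^{-2}$ by (H5). They contribute $O(n^{-c})$, by (4.3) and (H5). By (4.1) and (H4), the remaining terms contribute at most
$$Ca_nh_n^{-p}\sum_{i\ge0}a_n(1+ia_n)^{-p/\alpha}\le Ca_nh_n^{-p}=o(1/L_n).$$

Now apply Lemma 2.2 (ii) with $N'=n$ and $R=n^{2+2/\alpha}$; this $R$ is admissible for large $n$ by (H5). The Borel–Cantelli lemma shows that the last term of (4.2) also tends to zero uniformly, w.p.1.

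*Case $p<\alpha$.* Here $\alpha>1$. For $0\le s<T_\infty$, let $n(s)=\max\{m\ge0:T_m\le s\}$.

Call a dyadic interval $I=(j2^{-i},(j+1)2^{-i}]$, $j\ge0$, *good for $n$* if $(j+2)2^{-i}<T_{n+1}$. The maximal good intervals partition $(0,T_{n+1})$. A maximal one satisfies $j+2<2^iT_{n+1}\le j+4$, so there are at most two of each length.

Let $\mathcal I_i$ be the family of intervals of length $2^{-i}$ that are maximal for some $n$ and contain some $T_m$. It has at most $2^iT_\infty$ members. For $I\in\mathcal I_i$, put
$$N=n(j2^{-i}),\quad N'=n((j+1)2^{-i}),\quad N''=n((j+2)2^{-i}),\quad W_I=Q_{N'N''}*Z_{N,N'}.$$
If $I$ is maximal for $n$, then $N''\le n$, and $Z_n$ is the sum of $Q_{N''n}*W_I$ over all such $I$. Since each $\pi_{N''n}$ tends to zero, dominated convergence reduces the proof to showing that
$$\sum_i\max_{I\in\mathcal I_i}\|W_I\|_\infty<\infty\quad\text{w.p.1.}\tag{4.4}$$

Let $I\in\mathcal I_i$ and $N<m\le N'$. By maximality, $T_{m+1}-T_m\le4\cdot2^{-i}$, so (H2) gives $a_mh_m^\alpha\le C2^{-i}$. As $a_m\le Ch_m^\alpha$ by (H4), we obtain
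$$\sum_{N<m\le N'}a_m^2\le C\sum_{N<m\le N'}a_mh_m^\alpha\le C2^{-i},\qquad a_mh_m^{-p}\le Ca_m^{1-p/\alpha}\le C2^{-i(1-p/\alpha)/2}.$$
By (H1), $r_{mN''}^\alpha\ge T_{N''+1}-T_m>2^{-i}$.

For large $i$, Lemma 2.2 (ii) therefore applies with
$$v=C2^{-i(1-p/\alpha)},\qquad b=C2^{-i(1-p/\alpha)/2},\qquad R=4^i.$$
A union bound over $\mathcal I_i$ and the Borel–Cantelli lemma show that, w.p.1, the $i$-th term of (4.4) is $O(i2^{-i(1-p/\alpha)/2})$. This completes the proof.

The next theorem is our main result.

**THEOREM 4.2.** *Let $K$ satisfy* (K1) *and* (K2), *and let $\{\varepsilon_n\}$ be non-increasing.*

(i) *If the series* (1.4) *diverges, there are sequences satisfying* (1.2), *depending only on $p$, $\alpha$ and $\{\varepsilon_n\}$, such that $\|f_n-f\|_\infty\to0$ w.p.1 for every uniformly continuous p.d.f. $f$. The same sequences work if the $\varepsilon_n$ are replaced by any larger probabilities.*

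(ii) *If the series* (1.4) *converges, then $P\{\|f_n-f\|_\infty\to0\}=0$ for every p.d.f. $f$ and all sequences satisfying* (1.2).

PROOF. Part (ii) is Theorem 3.1. For (i), we construct sequences satisfying the conditions of Theorem 4.1. For $j\ge1$ put
$$e_j=\varepsilon_{2^j},\qquad u_j=2^je_j^qj^{-\ell},\qquad U_j=u_1+\cdots+u_j.$$
By monotonicity, $U_j\to\infty$. By the Abel–Dini theorem,
$$\sum u_j/U_j=\infty,\qquad \sum u_jU_j^{-q/(q-1)}<\infty.$$

Define
$$y_j=\max\big\{e_jU_j^{-1/(q-1)},\ (2^{-j}j^{\ell-1-\beta/2})^{1/q}\big\},\qquad z_j=\max_{i\le j}4^{-(j-i)/q}y_i,$$
$$\kappa_j=\Big(1+\sum_{i\le j}u_i/U_i\Big)^{-\beta/2}.$$
These three sequences are non-increasing. We have $z_{j+1}\ge4^{-1/q}z_j$ and
$$\sum_j2^jz_j^qj^{-\ell}\le2\sum_i2^iy_i^qi^{-\ell}<\infty.\tag{4.5}$$
Moreover,
$$\kappa_j\to0,\qquad \kappa_{j+1}\ge\kappa_j/2,\qquad \kappa_j\ge(1+j)^{-\beta/2},\qquad \sum\kappa_ju_j/U_j=\infty.$$

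For $2^{j-1}\le n<2^j$, set
$$h_n=z_j^{1/\alpha},\qquad a_n=c\,\kappa_jz_j^{q-1}j^{-\ell},$$
with $c$ so small that $a_n\le1$ for all $n$.

Conditions (H1) and (H2) are immediate. Condition (H4) holds because $h_n^d=z_j^{q-1}$ and $\kappa_j\to0$. Condition (H3) and the upper bound in (H5) follow from (4.5). The lower bound in (H5) follows from the second entry in $y_j$ and the lower bound on $\kappa_j$. Finally, $\varepsilon_n\ge e_j$ for $n<2^j$, so the first entry in $y_j$ gives
$$\sum a_n\varepsilon_n\ge c\sum_j\kappa_ju_j/U_j=\infty.$$
Thus (1.2) holds and Theorem 4.1 applies. It continues to apply when the $\varepsilon_n$ are increased. This completes the proof.

For regular sequences with a polynomial margin in the bias, the same lemmas decide whether a given estimator is consistent. Put
$$\Gamma_n=\int_0^{1/\varepsilon_n}(1+s)^{-p/\alpha}ds.$$
This is of order $\varepsilon_n^{p/\alpha-1}$, $\log(e/\varepsilon_n)$ or $1$ according as $p<\alpha$, $p=\alpha$ or $p>\alpha$.

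**THEOREM 4.3.** *Assume* (H1) *and* (H2), *and let $f$ be uniformly continuous. Suppose that $\varepsilon_n>0$, that $\varepsilon_m\asymp\varepsilon_n$ uniformly for $n\le m\le2n$, and that*
$$\liminf na_n\varepsilon_n>0,\qquad h_n^\alpha/\varepsilon_n=O(n^{-c})\ \text{ for some }c>0.$$
*Then $P\{\|f_n-f\|_\infty\to0\}$ equals 1 if*
$$a_nh_n^{-p}\,\Gamma_n\log n\to0,\tag{4.6}$$
*and equals 0 otherwise.*

PROOF. Assume (4.6), and put
$$v_n=\sum_{m\le n}a_m^2\pi_{mn}r_{mn}^{-p},\qquad b_n=\max_{m\le n}a_m\pi_{mn}^{1/2}r_{mn}^{-p}.$$
By (4.1), the terms of $v_n$ with $m>n/2$ sum to at most
$$Ca_nh_n^{-p}\Big(a_n+\int_0^\infty e^{-c\varepsilon_ns}(1+s)^{-p/\alpha}ds\Big)\le Ca_nh_n^{-p}\Gamma_n.$$
Let $n'=\lfloor n/2\rfloor$. For large $n$ we have $\pi_{n'n}\le1-c$, and $r_{mn}\ge r_{mn'}$ for $m\le n'$. Hence
$$v_n\le Ca_nh_n^{-p}\Gamma_n+(1-c)v_{n'},\qquad b_n\le\max\{Ca_nh_n^{-p},\ (1-c)^{1/2}b_{n'}\}.$$
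Since $L_n/L_{n'}\to1$ and $\Gamma_n\ge c$, both $v_n$ and $b_n$ are $o(1/L_n)$.

By (H2), $1/h_n$ grows at most polynomially. Lemma 2.2 (ii), with $R$ a large power of $n$, and the Borel–Cantelli lemma give $\|Z_n\|_\infty\to0$ w.p.1. Also $A_n\to\infty$, and $\sum_{m\le n}a_mh_m^\alpha\pi_{mn}\to0$ by the Toeplitz lemma. Lemma 2.3 gives the first assertion.

Conversely, suppose that $P(\Omega_0)>0$. Take $c_3\in(0,1)$ small and $n$ large. The indices with $0\le n-m\le c_3/(a_n\varepsilon_n)$ then satisfy $m>n/2$ and $\pi_{mn}\ge1/2$. By (4.1), they also satisfy $r_{mn}^\alpha\le Ch_n^\alpha/\varepsilon_n$. They therefore lie in $\mathcal M_n(n^{-c})$ for some $c>0$, and (4.1) gives
$$V_n(n^{-c})\ge c\,a_nh_n^{-p}\int_0^{c_3/\varepsilon_n}(1+s)^{-p/\alpha}ds\ge c\,a_nh_n^{-p}\Gamma_n.$$
Lemma 3.2 now yields (4.6). This completes the proof.

**REMARK 4.1.** For $\varepsilon_n\equiv1$ and $a_n=1/n$, (4.6) is the classical condition $nh_n^p/\log n\to\infty$. When $p>\alpha$, the feedback leaves this condition on the fluctuations unchanged. When $p\le\alpha$, it introduces the factor $\Gamma_n$, which is unbounded if $\varepsilon_n\to0$.

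**COROLLARY 4.1.** *Let $f$ be uniformly continuous with a unique mode $\theta$, and let $\theta_n$ maximize $f_n$. Then $\theta_n\to\theta$ w.p.1 under the conditions of Theorem 4.1, and in particular for the sequences of Theorem 4.2* (i).

PROOF. As in [11], $0\le f(\theta)-f(\theta_n)\le2\|f_n-f\|_\infty$. Since $f$ is continuous, vanishes at infinity and has a unique maximizer, the assertion follows.

**EXAMPLE 4.1.** Let $\varepsilon_n=n^{-\delta}$, $a_n=n^{-u}$ and $h_n=n^{-r}$, where $\delta,r>0$ and $0<u\le1$. By Lemma 3.1 and Theorem 4.3, the estimator of a uniformly continuous $f$ is strongly uniformly consistent if and only if
$$u+\delta\le1,\qquad \delta<\alpha r,\qquad u>pr+\delta\max(0,1-p/\alpha).$$
These inequalities have a solution $(u,r)$ exactly when $\delta<1/q$. By Lemma 3.1, the gains $a_n=a/n$ fail for every $\delta>0$, whatever the bandwidths.

At the critical exponent $\delta=1/q$, no choice of powers works. By Theorem 4.2, some other choice works if and only if $p\ne\alpha$. For $\alpha=2$, the following sequences, defined for large $n$, satisfy Theorem 4.1:

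| $p$ | $\varepsilon_n$ | $h_n$ | $a_n$ |
|---|---|---|---|
| 1 | $n^{-1/2}$ | $(n\log n)^{-1/4}$ | $n^{-1/2}(\log n)^{-3/4}$ |
| 3 | $n^{-2/5}$ | $(n\log\log n)^{-1/5}$ | $n^{-3/5}(\log n)^{-1}(\log\log n)^{-4/5}$ |

**EXAMPLE 4.2.** By Taylor's formula, (K1) holds with $\alpha=2$ for every p.d.f. with mean zero and finite second moments. Condition (K2) holds whenever $|k(t)|\le C\prod_j(1+|t_j|)^{-1-c}$. The results therefore cover all four kernels of Example 4.2 in [11]:

(i) the product Laplace kernel, with $\alpha=2$;

(ii) the Gaussian kernel, with $\alpha=2$;

(iii) the Cauchy kernel on the line, with $k(t)=e^{-|t|}$ and $\alpha=1$;

(iv) the Fejér kernel on the line, with $k(t)=\max(0,1-|t|)$ and $\alpha=1$.

On the line, with $\varepsilon_n=n^{-1/2}$, the first two kernels can be tuned to be strongly uniformly consistent, while the last two cannot.
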